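# A sharp threshold for the number of blocks in median-of-means regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regression estimator that minimizes the margin of the furthest hyperplane of $K$ block gradients, when the dimension $d$ and the sample size $N$ both grow. The data may be heavy-tailed, asymmetric and adversarially corrupted. We show that the bias–variance trade-off in $K$ is a phase transition. From $K\gg d$ up to an explicit multiple of $\sqrt{Nd}$, the estimator agrees to first order with least squares on the clean data, and its excess risk is $(1+o(1))\sigma^2d/N$. Past that point, one skewed covariate makes the two estimators separate at a linear rate. The critical constant is given by a spin glass formula. At one particular quantile level the transition disappears, and the least-squares risk survives the optimal number of outliers.

## 1 Introduction

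Every median-of-means procedure requires a number of blocks $K$. More blocks protect against more outliers, but they also bias the estimator, because the quantiles of a short average are affected by skewness. This paper determines when that bias appears in high-dimensional linear regression.

Let $\beta^*$ minimize $\ell(\beta)=\mathbb E(Y-\langle\beta,X\rangle)^2$ over $\mathbb R^d$. Put $\Sigma=\mathbb EXX^\top$ and $\xi=Y-\langle\beta^*,X\rangle$, so that $\ell(\beta)-\ell(\beta^*)=\|\beta-\beta^*\|_\Sigma^2$. We observe $N$ pairs $(\tilde X_i,\tilde Y_i)$, of which $|\mathcal O|$ are outliers, and split them into blocks $B_1,\dots,B_K$ of size $m=N/K$.

Building on [8, 12], Depersin [6] designed a descent algorithm driven by the block gradients and the margin of their furthest hyperplane:
$$Z_k(\beta)=\frac1m\sum_{i\in B_k}(\tilde Y_i-\langle\beta,\tilde X_i\rangle)\Sigma^{-1/2}\tilde X_i,\qquad \Theta(\beta)=\max_{\|u\|=1}Q^\alpha\big(\langle Z_k(\beta),u\rangle\big).$$
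Here $Q^\alpha$ is the $\lceil\alpha K\rceil$-th largest of $K$ numbers, and $\alpha=8/10$ in [6]. That paper maximizes over the unit ball, which gives the positive part of $\Theta$. It proves an excess risk bound of order $\sigma^2K/N$ for $K\gtrsim d\vee|\mathcal O|$, and its simulations suggest a bias–variance trade-off in $K$. We ask what this trade-off is for the estimator that makes the margin smallest,
$$\hat\beta\in\operatorname{argmin}_\beta\Theta(\beta).$$

In dimension one the answer is classical. The median of means has variance about $\pi\sigma^2/(2N)$ and a bias proportional to $K/N$ (see [14]), so the bias is visible as soon as $K$ is a positive multiple of $\sqrt N$. In fixed dimension, limit laws are known for depth-based estimators [1] and for smoothed median-of-means risk minimizers [16].

In growing dimension, the guarantees we know of for median-of-means regression carry unspecified constants [6, 10, 13]. The closest work is Minsker's [15]. For related mean estimators it gives an error of order $\sqrt{d/N}+K/N+|\mathcal O|/\sqrt{KN}$, which identifies the scale $K\asymp\sqrt{Nd}$ but not what happens there. Lee and Valiant [11] obtain the optimal leading constant for a different mean estimator, without outliers.

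To state our result, fix $\alpha\in(0,1)$ and define $z$ by $1-\Phi(z)=\alpha$, where $\Phi$ is the standard normal distribution function. Let $\kappa(u)$ be the skewness of $\xi\langle\Sigma^{-1/2}X,u\rangle$ for a unit vector $u$, and let $\|\kappa\|=\max_u|\kappa(u)|$. Let $\hat\beta^{LS}$ be the least-squares estimator computed from the *uncorrupted* sample. We write $a\ll b$ for $a/b\to0$.

**Theorem 1.** *There is a constant $\theta_c\in(0,\infty)$, depending only on $\alpha$ and given by (4), with the following property. Assume Setting 1 below, and suppose that $d\to\infty$ with*
$$d\ll K\ll N^{2/3}d^{1/3},\qquad|\mathcal O|\ll\sqrt{Kd},\qquad\frac{|1-z^2|\,\|\kappa\|\,K}{6\sqrt{Nd}}\to\theta\in[0,\infty).\tag{1}$$

*(i) If $\theta\le\theta_c$, then*
$$\|\hat\beta-\hat\beta^{LS}\|_\Sigma=o_P\big(\sigma\sqrt{d/N}\big)\qquad\text{and}\qquad\ell(\hat\beta)-\ell(\beta^*)=(1+o_P(1))\frac{\sigma^2d}N.$$

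*(ii) If $\theta>\theta_c$ and $\kappa(u)=\|\kappa\|\langle e,u\rangle^3$ for a unit vector $e$, then with probability tending to one*
$$c\,(\theta-\theta_c)\le\frac{\|\hat\beta-\hat\beta^{LS}\|_\Sigma}{\sigma\sqrt{d/N}}\le C\,(\theta-\theta_c),$$
*where $c,C>0$ depend only on $\alpha$.*

Both statements hold for every minimizer $\hat\beta$. The factor $\pi/2$ of dimension one is gone, and the bias is soft-thresholded: it vanishes to first order until $K$ reaches a critical multiple of $\sqrt{Nd}$.

The proof combines three tools.

- **Gaussian replacement.** We compare the criterion with the maximum of a spherical spin glass, to which the skewness adds a cubic term. The interpolation is that of [4], and reductions of this kind go back at least to [5].
- **Orthogonal peaks.** The spin glass has many nearly orthogonal near-maximizers, so no shift of $\beta$ can lower them all. We use Chatterjee's proof of disorder chaos [2], and Subag's idea of averaging over orthogonal replicas to get uniform concentration [20].
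- **Ground states at fixed latitude.** The cubic term matters only when it pays for tilting $u$ towards the skewed direction. This is the mechanism behind the likelihood threshold in tensor PCA [7]. We quantify it with the formula of Chen and Sen [3].

Section 2 gives the assumptions and the reduction to a Gaussian process. Section 3 proves Theorem 1, and Section 4 discusses tuning. The lemmas are proved in Section 6.

## 2 Assumptions and preliminary stochastic results

### 2.1 Assumptions

Let $S$ be the unit sphere of $\mathbb R^d$. Put $V=\xi\Sigma^{-1/2}X/\sigma$, which is centered by the definition of $\beta^*$. Let $\kappa(a,b,c)=\mathbb E\langle V,a\rangle\langle V,b\rangle\langle V,c\rangle$, so that $\kappa(u)=\kappa(u,u,u)$.

**Setting 1.** The pairs $(X_i,Y_i)$ are i.i.d. and $\Sigma$ is known and invertible. An adversary who sees the sample and the blocks replaces at most $|\mathcal O|$ pairs. The law may depend on $d$, subject to the following conditions.

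1. $\mathbb E\xi^2XX^\top=\sigma^2\Sigma$ with $\sigma>0$.
2. For a fixed $\gamma$ and all $u\in S$, both $\mathbb E\langle\Sigma^{-1/2}X,u\rangle^4$ and $\mathbb E\langle V,u\rangle^4$ are at most $\gamma^2$.
3. For each $a>0$, $\ \sup_d\sup_{u\in S}\sup_{|t|\ge a}|\mathbb Ee^{it\langle V,u\rangle}|<1$.
4. If $z^2\ne1$ and $\kappa\neq0$, then $\mathbb E\sup_{a,b\in S}\kappa(a,b,G)=o(\|\kappa\|\sqrt d)$ for $G\sim N(0,I_d)$.

Suppose that $X$ satisfies the first bound in condition 2, which is the $L_4$–$L_2$ assumption of [6]. Suppose also that $\xi$ is independent of $X$, with a fixed density and a finite fourth moment. Then conditions 1–3 hold, the third by the Paley–Zygmund inequality.

If in addition $\Sigma^{-1/2}X$ has independent centered coordinates, then $\kappa$ is diagonal and the expectation in condition 4 is $O(\|\kappa\|\sqrt{\log d})$. Part (ii) of the theorem applies when the noise and exactly one of these coordinates are skewed.

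From now on we assume Setting 1 and (1). Constants $c,C$ never depend on $d$, $K$ or $N$.

### 2.2 Reduction to a Gaussian process

Let $\varphi=\Phi'$, and define
$$\tau=\sqrt{\frac dK},\qquad\zeta_k=\frac1{\sqrt m}\sum_{i\in B_k}V_i,\qquad\psi(x)=\frac{\mathbf 1\{x\ge z\}-\alpha}{\varphi(z)}-x.$$
The function $\psi$ is what remains of the rescaled indicator once its constant and linear Hermite components are removed. The criterion is governed by one random and one deterministic function on $S$:
$$H(u)=\frac1{\sqrt{Kd}}\sum_{k=1}^K\big[\psi(\langle\zeta_k,u\rangle)-\mathbb E\psi(\langle\zeta_k,u\rangle)\big],\qquad f(u)=\frac{(z^2-1)\kappa(u)}{6\tau\sqrt m}.$$
By (1), $\|f\|=\max_S|f|\to\theta$. For a function $x$ on $S$, put
$$F_x(h)=\sup_{u\in S}\{x(u)+f(u)+\langle h,u\rangle\}.$$
This is convex and 1-Lipschitz in $h$. Finally, let
$$\bar\beta=\beta^*+\frac1N\sum_{i=1}^N\xi_i\Sigma^{-1}X_i,\qquad h(\beta)=\frac{\Sigma^{1/2}(\bar\beta-\beta)}{\sigma\sqrt{d/N}}.$$

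**Lemma 1 (Least squares).** *We have $\|\bar\beta-\beta^*\|_\Sigma^2=(1+o_P(1))\sigma^2d/N$ and $\|h(\hat\beta^{LS})\|=o_P(1)$.*

**Lemma 2 (Expansion of the margin).** *For every $M$, uniformly over $\|h(\beta)\|\le M$,*
$$\Theta(\beta)=\frac{\sigma z}{\sqrt m}+\sigma\sqrt{\frac dN}\,\big[F_H(h(\beta))+o_P(1)\big].$$
*With probability tending to one $\Theta$ has a minimizer, and $\|h(\hat\beta)\|=O_P(1)$ uniformly over minimizers.*

Let $g,g'$ be standard normal variables with correlation $r$, and put $\nu(r)=\mathbb E\psi(g)\psi(g')$. Differentiating in $r$ gives
$$\nu(0)=0,\qquad\nu'(r)=\frac{\exp\big(z^2r/(1+r)\big)}{\sqrt{1-r^2}}-1.\tag{2}$$
By the Hermite expansion, $\nu$ is a power series with nonnegative coefficients and no term of degree below two. Let $W$ be the centered Gaussian process on the unit ball with covariance $\nu(\langle u,u'\rangle)/d$.

**Lemma 3 (Gaussian replacement).** *Let $\mathcal H\subset\mathbb R^d$ be a nonempty deterministic subset of a ball of fixed radius about the origin. Then both $\inf_{\mathcal H}F_H$ and $\inf_{\mathcal H}F_W$ equal $\mathbb E\inf_{\mathcal H}F_W+o_P(1)$.*

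## 3 Analysis of the estimator

A *mixture* is a nonzero series $\mu(r)=\sum_{p\ge1}b_pr^p$ with $b_p\ge0$ and $\mu'(r)\le C(1-r)^{-1/2}$ on $[0,1)$. Let $W_\mu$ be the centered Gaussian process on $S$ with covariance $\mu(\langle u,u'\rangle)/d$. Call a function *admissible* if it is positive, concave and nonincreasing. Write $\omega_x(\delta)$ for the modulus of continuity of a function $x$ on $S$.

**Lemma 4.** *For every mixture, $\sup_d\mathbb E\omega_{W_\mu}(\delta)\to0$ as $\delta\to0$, and*
$$\mathbb E\max_SW_\mu\to\mathrm{GS}(\mu):=\inf_\lambda\frac12\Big\{\mu'(0)\lambda(0)+\int_0^1\Big(\mu''\lambda+\frac1\lambda\Big)\Big\},$$
*where the infimum is over admissible $\lambda$ on $[0,1)$.*

Fix $e\in S$ and $|s|<1$, and put $q=s^2$. A point of $S$ at latitude $s$ has the form $u=se+\sqrt{1-q}\,w$ with $w\in S\cap e^\perp$. As a function of $w$, the process $W(u)-W(se)$ has covariance $\nu_q(\langle w,w'\rangle)/d$, where
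$$\nu_q(r)=\nu(q+(1-q)r)-\nu(q).$$
This is a mixture by (2). Let $\nu_q^\circ$ be $\nu_q$ without its linear term. Rescaling $r$ and $\lambda$ gives
$$\mathcal E(s):=\mathrm{GS}(\nu_q)=\inf_\lambda\frac12\Big\{\nu'(q)\lambda(q)+\int_q^1\Big(\nu''\lambda+\frac1\lambda\Big)\Big\},\tag{3}$$
with $\lambda$ admissible on $[q,1)$. The same formula without its first term gives $\mathrm{GS}(\nu_q^\circ)$. Set $\mathcal E(\pm1)=0$.

By Lemma 4 and Gaussian concentration, the maximum of $W$ at latitude $s$ converges to $\mathcal E(s)$ in $L^1$. By the bound on the modulus of continuity, this convergence is uniform in $s$ and $\mathcal E$ is continuous on $[-1,1]$. The critical constant is
$$\boxed{\ \theta_c=\inf_{0<s\le1}\frac{\mathcal E(0)-\mathcal E(s)}{s^3}.\ }\tag{4}$$

**Lemma 5.** *We have $\mathcal E(s)\le\mathcal E(0)-cs^2$ for $|s|\le1$, and $\mathrm{GS}(\nu_q^\circ)\ge\mathcal E(0)-Cq$ for $q\le1/2$. The constants depend only on $\alpha$.*

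In particular $\theta_c>0$, and the infimum in (4) is attained at some $s_*>0$.

**Lemma 6 (Orthogonal peaks).** *Let $\mu$ be a mixture with $\mu'(0)=0$, fix $L\ge2$, and let $\mathcal A\subset S$ have uniform measure $1-o(1)$. Then*
$$\mathbb E\sup\Big\{\frac1L\sum_{l=1}^LW_\mu(w_l):\ w_l\in\mathcal A,\ |\langle w_l,w_{l'}\rangle|\le\frac1L\text{ for }l\ne l'\Big\}\ge\mathrm{GS}(\mu)-o(1).$$

These facts yield the three estimates that we need.

**Lemma 7.**

*(a) If $f(u)=\|f\|\langle e,u\rangle^3$, then for each fixed $t$,*
$$F_H(-te)=\max_{|s|\le1}\{\mathcal E(s)+\theta s^3-ts\}+o_P(1).$$

*(b) In general, $F_H(0)\le\max_{|s|\le1}\{\mathcal E(s)+\theta s^3\}+o_P(1)$.*

*(c) For fixed $\eta>0$ and $0<s\le1/2$, with $C$ depending only on $\alpha$,*
$$\min_{\|h\|=\eta}F_H(h)\ge\mathcal E(0)+\tfrac12\eta s-Cs^2-\theta s^3-o_P(1).$$

**Proof of Theorem 1.** Put $\hat h=h(\hat\beta)$. By Lemma 1 it suffices to estimate $\|\hat h\|$. By Lemma 2,
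$$F_H(\hat h)\le F_H(h)+o_P(1)\quad\text{for every bounded deterministic sequence }h.\tag{5}$$

(i) When $\theta\le\theta_c$, Lemma 7(b) gives $F_H(0)\le\mathcal E(0)+o_P(1)$. Fix $\eta>0$ and take $s$ small in Lemma 7(c). With probability tending to one, $F_H\ge F_H(0)+c_\eta$ on the sphere of radius $\eta$, for some $c_\eta>0$. By convexity the same holds outside that sphere. Hence (5) forces $\|\hat h\|\le\eta$.

(ii) Changing the sign of $e$ if necessary, we have $f(u)=\|f\|\langle e,u\rangle^3$. Put $\eta=\theta-\theta_c$ and
$$\Gamma(t)=\max_{|s|\le1}\{\mathcal E(s)-\mathcal E(0)+\theta s^3-ts\}.$$
Taking $s=s_*$ shows that $\Gamma(0)\ge s_*^3\eta$.

Let $t=x\eta$ with $0\le x\le1$. For $s\ge0$ we have $\theta s^3-ts\le((1-x)\theta+x\theta_c)s^3$, so the expression in braces is at most $(1-x)\Gamma(0)$. For $s<0$ it is at most $t|s|-cs^2$, by Lemma 5. Therefore
$$\Gamma(x\eta)\le\max\big\{(1-x)\Gamma(0),\ \min(x\eta,Cx^2\eta^2)\big\}.\tag{6}$$

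For the lower bound take $x=s_*^3/2$. Then $x\eta\le\Gamma(0)/2$, so (6) gives $\Gamma(x\eta)\le(1-x)\Gamma(0)$. By (5) and Lemma 7(a),
$$F_H(\hat h)\le F_H(0)-s_*^6\eta/2+o_P(1).$$
As $F_H$ is 1-Lipschitz, $\|\hat h\|\ge s_*^6\eta/2-o_P(1)$.

For the upper bound take $x=1$ and put $s=\min(\eta,1)/2$. Then (6) gives
$$F_H(-\eta e)\le\mathcal E(0)+Cs\eta+o_P(1).$$
Since $s\le\eta$ and $\theta s^2\le(\theta_c+1)\eta$, Lemma 7(c) at radius $C_0\eta$ gives
$$\min_{\|h\|=C_0\eta}F_H(h)\ge\mathcal E(0)+(C_0/2-C)s\eta-o_P(1).$$
For $C_0$ large, depending only on $\alpha$, the values on this sphere exceed the value at the interior point $-\eta e$ by a positive constant. Convexity and (5) then give $\|\hat h\|\le C_0\eta$ with probability tending to one. ∎

## 4 Which choice of $K$ and of the quantile?

When $z^2\ne1$, Theorem 1 says that additional blocks cost nothing to first order up to
$$K_c=\frac{6\,\theta_c}{|1-z^2|\,\|\kappa\|}\sqrt{Nd}.$$
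For the median, an approximate evaluation of (4) gives $\theta_c\approx0.55$, so $K_c\approx3.3\sqrt{Nd}/\|\kappa\|$. This numerical value is not certified, and no proof uses it.

The factor $1-z^2$ is the first Cornish–Fisher correction. It vanishes at $\alpha=\Phi(1)\approx0.841$, which is close to the level $8/10$ used in [6].

**Corollary 1.** *Let $\alpha=\Phi(1)$ and $1\ll d\ll N$, and assume conditions 1–3 of Setting 1. If $|\mathcal O|\ll N^{1/3}d^{2/3}$, then for a suitable $K$,*
$$\ell(\hat\beta)-\ell(\beta^*)=(1+o_P(1))\,\sigma^2d/N.$$
*If $|\mathcal O|\gg N^{1/3}d^{2/3}$, no estimator has excess risk $O_P(\sigma^2d/N)$ for all laws satisfying these conditions.*

**Proof.** Here $\theta=0$. Choose $K$ with $d\vee(|\mathcal O|^2/d)\ll K\ll N^{2/3}d^{1/3}$, discard fewer than $K$ observations to equalize the blocks, and apply Theorem 1(i).

The converse is the usual two-point argument. Let $\epsilon=|\mathcal O|/(2N)$, and let $X$ consist of an intercept and $d-1$ standard normal coordinates. Compare $Y=g$ with $Y=g+\epsilon^{-1/4}b$, where $g\sim N(0,1)$, $b\sim\mathrm{Bernoulli}(\epsilon)$ and $X$ are independent. Both laws satisfy conditions 1–3 with $1\le\sigma^2\le2$. With probability tending to one, the adversary can turn a sample of the second law into a sample of the first. The two intercepts differ by $\epsilon^{3/4}\gg\sqrt{d/N}$. ∎

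The bound of [6] is of order $\sigma^2d/N$ only when $|\mathcal O|=O(d)$. Trimmed-mean methods attain the optimal dependence on contamination up to constant factors [18]. Corollary 1 attains it with the leading constant of least squares.

## 5 Conclusion

The furthest-hyperplane criterion loses nothing against least squares over a wide range of $K$, and that range ends at a sharp threshold. No symmetry of the data is needed, and the law enters the threshold only through its largest directional skewness.

The result has several limitations.

- It concerns exact minimizers of $\Theta$, which we do not know how to compute efficiently. It does not describe the iterates of the algorithm in [6].
- It is asymptotic and does not cover $K=O(d)$.
- Above the threshold, it determines the distance to least squares only up to constants, and only for one skewed direction.
- When $z^2\neq1$, condition 4 excludes an intercept combined with skewed noise. There the skewness also has a linear component, which shifts the estimator for every $\theta>0$.

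Finding the exact risk above $\theta_c$ is a natural next step.

## 6 Proofs

### 6.1 Stochastic proofs

By an affine change of variables we take $\Sigma=I$ and $\sigma=1$. The vectors $\zeta_k$ are isotropic, with $\mathbb E\langle\zeta_k,u\rangle^4\le C$ and hence $\mathbb E\|\zeta_k\|^4\le Cd^2$. Let $\bar\zeta$ be their average, and let $P_K$ be the empirical measure of the clean blocks. By (1), $\tau\to0$ and $m\tau\to\infty$.

We use three published results.

**(E)** *Osipov's inequality* [19, Chapter VI]. Let $T_m$ be the normalized sum of $m$ independent copies of a centered variable $U$ with unit variance. Uniformly in $t$,
$$\Big|\mathbb P(T_m\ge t)-1+\Phi(t)-\frac{\mathbb EU^3}{6\sqrt m}(t^2-1)\varphi(t)\Big|\le\frac{C\,\mathbb EU^4}m+Cm^6\Big(\sup_{|x|\ge1/(12\mathbb E|U|^3)}|\mathbb Ee^{ixU}|+\frac1{2m}\Big)^m.$$
For $U=\langle V,u\rangle$ the right side is $O(1/m)=o(\tau)$, uniformly in $u\in S$.

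**(V)** *A local VC bound* [9, Theorem 3.12]. If a class of events has VC dimension $O(d)$ and all its probabilities are at most a fixed $p\in(0,1]$, then
$$\limsup\,\tau^{-1}\mathbb E\sup|P_K-P|\le C\sqrt{p\log(e/p)}.$$
Our events are defined by at most two polynomial inequalities of degree at most two in $O(d)$ parameters. Their VC dimension is therefore $O(d)$ by Warren's theorem [22], as in [6].

**(P)** *Pietsch factorization* (see [21]). Let $\Lambda=\sup_{u\in S}\sum_k|\langle\zeta_k,u\rangle|$. There is a probability vector $(p_k)$ such that $\sum_k\langle\zeta_k,u\rangle^2/p_k\le\frac\pi2\Lambda^2$ for all $u\in S$.

**Proof of Lemma 1.** Put $g=\bar\beta-\beta^*=\bar\zeta/\sqrt m$. The variable $\|\bar\zeta\|^2$ has mean $\tau^2$ and variance at most $Cd^2/K^3+2d/K^2=o(\tau^4)$. This proves the first claim.

Let $\hat\Sigma$ be the sample second-moment matrix of the clean covariates, so that $\hat\beta^{LS}-\beta^*=\hat\Sigma^{-1}g$. Under condition 2 and $d\ll N$, Oliveira's theorem [17] gives $\hat\Sigma\succeq(1-o_P(1))I$. Moreover,
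$$\mathbb E\langle g,\hat\Sigma g\rangle=\frac{(N-1)d+\mathbb E\langle X,V\rangle^2}{N^2}=(1+o(1))\frac dN.$$
Together these imply $\langle g,\hat\Sigma g\rangle=(1+o_P(1))\|g\|^2$. By Cauchy–Schwarz, $\langle g,\hat\Sigma^{-1}g\rangle\ge(1-o_P(1))\|g\|^2$. Since also $\|\hat\Sigma^{-1}g\|\le(1+o_P(1))\|g\|$, expanding the square gives $\|\hat\Sigma^{-1}g-g\|=o_P(\|g\|)$. ∎

**Proof of Lemma 2.** Put $v=\sqrt m(\beta-\beta^*)$, so that $h=(\bar\zeta-v)/\tau$. Let $A_k=\frac1m\sum_{i\in B_k}X_iX_i^\top$. On a clean block, $\sqrt mZ_k(\beta)=\zeta_k-A_kv$.

Fix $M$. For $u\in S$, $\|v\|\le M\tau$ and $|x|\le M$, consider the event
$$D(u,v,x)=\{\langle\zeta_1-A_1v,u\rangle\ge z+\tau x\}.$$
All the following estimates are uniform in these parameters.

The variable $\langle(A_1-I)v,u\rangle$ is centered with variance at most $\gamma^2M^2\tau^2/m$. With $\epsilon=(m\tau)^{-1/3}\to0$, its absolute value exceeds $\epsilon\tau$ with probability $O(\epsilon\tau)$. Hence (E) and a Taylor expansion at $z$ give
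$$P(D(u,v,x))=\alpha+\varphi(z)\big[\tau f(u)-\langle v,u\rangle-\tau x\big]+o(\tau).$$
The same estimates show that $D(u,v,x)$ and $D(u,0,0)$ differ with probability $o(1)$. Applying (V) to their two set differences, with $p$ arbitrarily small, gives
$$(P_K-P)D(u,v,x)=(P_K-P)D(u,0,0)+o_P(\tau)=\varphi(z)\big[\tau H(u)+\langle\bar\zeta,u\rangle\big]+o_P(\tau).$$

The outliers affect a fraction at most $|\mathcal O|/K=o(\tau)$ of the blocks. The fraction of observed blocks with $\sqrt m\langle Z_k(\beta),u\rangle\ge z+\tau x$ is therefore
$$\alpha+\varphi(z)\tau\big[H(u)+f(u)+\langle h,u\rangle-x+o_P(1)\big].$$
We have $\|\bar\zeta\|=O_P(\tau)$, and $\sup|H|=O_P(1)$ by (V) with $p=1$. As $M$ is arbitrary, we can solve for $x$ to obtain
$$Q^\alpha\big(\sqrt m\langle Z_k(\beta),u\rangle\big)=z+\tau\big[H(u)+f(u)+\langle h,u\rangle+o_P(1)\big].\tag{7}$$
Maximizing over $u$ proves the expansion.

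For $\|v\|\ge M\tau$, take $u=-v/\|v\|$. On every block, corrupted or not, $\langle Z_k(\beta),u\rangle$ is nondecreasing along the ray through $v$. So (7) at radius $M\tau$ gives
$$\sqrt m\,\Theta(\beta)\ge z+\tau\big[M-\sup|H|-\|f\|-\|\bar\zeta\|/\tau-o_P(1)\big].$$
On the other hand, $\sqrt m\,\Theta(\beta^*)=z+O_P(\tau)$. Taking $M$ large and using the continuity of $\Theta$ proves the last assertion. ∎

**Proof of Lemma 3.** The map $x\mapsto\inf_{\mathcal H}F_x$ is 1-Lipschitz for the supremum norm. The claim for $W$ follows from Gaussian concentration. For $H$ we proceed in three steps.

*Step 1: discretization.* Let $\|u-u'\|\le\delta$. By Chebyshev's inequality and (E), the events $D(u,0,0)$ and $D(u',0,0)$ differ with probability at most $C\sqrt\delta+o(1)$. By (V), $\limsup_d\mathbb E\omega_H(\delta)\to0$ as $\delta\to0$. The same holds for $W$ by Lemma 4, and $f$ has a bounded Lipschitz constant. We may therefore replace $S$ and $\mathcal H$ by $\delta$-nets, of cardinality at most $e^{C_\delta d}$.

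*Step 2: truncation.* Fix $B\ge1$ and let $\chi(x)=\operatorname{sign}(x)(|x|-B/\tau)_+$. We claim that
$$\mathbb E\sup_{u\in S}\Big|\sum_k\big[\chi(\langle\zeta_k,u\rangle)-\mathbb E\chi(\langle\zeta_k,u\rangle)\big]\Big|\le CB^{-1/6}\sqrt{Kd}.\tag{8}$$

Let $n_B=\sup_u\#\{k:|\langle\zeta_k,u\rangle|>B/\tau\}$. Symmetrization and contraction give $\mathbb E\Lambda^2\le CK^2$. Applied to a ramp rising from $B/(2\tau)$ to $B/\tau$, they also give
$$\mathbb En_B\le4K\tau^2/B^2+C(\tau/B)\sqrt{Kd}\le Cd/B.$$

Take $(p_k)$ from (P) and let $J=\{k:p_k>1/(\epsilon K)\}$. Then $|J|\le\epsilon K$, and $J$ depends only on the $\zeta_k$. Symmetrize the left side of (8) and split the sum along $J$.

Outside $J$ we have $\sum_{k\notin J}\langle\zeta_k,u\rangle^2\le2\Lambda^2/(\epsilon K)$. By Cauchy–Schwarz this part contributes at most
$$\mathbb E\big[\Lambda\sqrt{2n_B/(\epsilon K)}\big]\le C\sqrt{Kd/(\epsilon B)}.$$
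On $J$, contraction conditionally on the $\zeta_k$ bounds the contribution by
$$2\,\mathbb E\Big(\sum_{k\in J}\|\zeta_k\|^2\Big)^{1/2}\le2\,\mathbb E\Big(\epsilon K\sum_k\|\zeta_k\|^4\Big)^{1/4}\le C\epsilon^{1/4}\sqrt{Kd}.$$
The choice $\epsilon=B^{-2/3}$ proves (8).

Up to an error $CB^{-1/6}$, we may thus replace $H$ by $\sum_ky_k$, where $y_k(u)$ is $(\psi+\chi)(\langle\zeta_k,u\rangle)/\sqrt{Kd}$ minus its mean. These processes are independent, and uniformly in $u,u'$,
$$d\|y_k\|_\infty\le CB,\qquad\mathbb E|y_k(u)|^3\le C(Kd)^{-3/2},\qquad Kd\,\mathbb Ey_k(u)y_k(u')=\nu(\langle u,u'\rangle)+o(1).\tag{9}$$
For the last statement, take any sequence of pairs along which $\langle u,u'\rangle$ converges. Apply the bivariate central limit theorem as $m\to\infty$, with uniform integrability supplied by the fourth moments.

*Step 3: interpolation.* Fix $b>0$ and put $a=bd$. With sums taken over the nets, define
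$$\Psi(x)=-\frac1a\log\sum_h\mathcal Z_h^{-1},\qquad\mathcal Z_h=\sum_ue^{a(x(u)+f(u)+\langle h,u\rangle)}.$$
This differs from the min-max by at most $C_\delta/b$.

Draw $h$ with probability proportional to $\mathcal Z_h^{-1}$, and then $u$ with probability proportional to its term in $\mathcal Z_h$. Let $\pi_x$ be the law of $u$. Then $\nabla\Psi(x)=\pi_x$ and $\pi_{x+y}\le e^{4a\|y\|_\infty}\pi_x$.

For $j\le3$, the derivative $D^j\Psi(x)$ is $a^{j-1}$ times a bounded linear combination of laws of $j$-tuples, all of whose marginals equal $\pi_x$. By Hölder's inequality,
$$|D^j\Psi(x)[y^1,\dots,y^j]|\le Ca^{j-1}\prod_i\|y^i\|_{L^j(\pi_x)},\qquad\sum_{u,u'}|\partial_u\partial_{u'}\Psi|\le Ca.\tag{10}$$

Take $W$ independent of the data, put $x_t=\sqrt t\sum_ky_k+\sqrt{1-t}\,W$, and let primes denote independent copies. Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\Psi(x_t)=\frac1{2\sqrt t}\sum_k\mathbb ED\Psi(x_t)[y_k]-\frac12\mathbb ED^2\Psi(x_t)[W',W'].$$

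The point $x_t^k=x_t-\sqrt t\,y_k$ is independent of $y_k$. On the segment from $x_t^k$ to $x_t$ we have $\pi_x\le e^{CbB}\pi_{x_t^k}$. Two Taylor expansions, with remainders bounded by (9) and (10), give
$$\mathbb ED\Psi(x_t)[y_k]=\sqrt t\,\mathbb ED^2\Psi(x_t^k)[y_k',y_k']+O(t\tau/K)=\sqrt t\,\mathbb ED^2\Psi(x_t)[y_k',y_k']+O(t\tau/K).$$
Here we used $d^2(Kd)^{-3/2}=\tau/K$.

The covariances of $\sum_ky_k'$ and $W'$ differ by $o(1/d)$ uniformly. By (10), the derivative is therefore $o(1)$ uniformly in $t$, and $\mathbb E\Psi(\sum_ky_k)=\mathbb E\Psi(W)+o(1)$. The Efron–Stein inequality, with the same comparison of the measures $\pi_x$, gives
$$\operatorname{Var}\Psi\Big(\sum_ky_k\Big)=O\big(K\max_u\mathbb Ey_1(u)^2\big)=O(1/d).$$
Letting $b,B\to\infty$ and then $\delta\to0$ completes the proof. ∎

### 6.2 Proofs for the Gaussian process

**Proof of Lemma 4.** The variance of $W_\mu(u)-W_\mu(u')$ is at most $C\|u-u'\|/d$. Dudley's entropy bound gives the first claim and shows that $\mathbb E\max|W_\mu|$ is bounded.

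For polynomial $\mu$, the formula is Theorem 1 of Chen and Sen [3], written in terms of their function $L-\int_0^r\alpha$, which is our $\lambda(r)$. The linear term of $W_\mu$ acts as an external field whose squared strength tends to $\mu'(0)$.

In general, let $\mu_P$ be the truncation of $\mu$ at degree $P$. We have
$$\sum_{P<p\le2P}b_p\le\frac CP\,\mu'\Big(1-\frac1{2P}\Big)\le CP^{-1/2}.$$
By Dudley's bound, the terms of $W_\mu$ with these degrees have expected supremum at most $CP^{-1/4}\sqrt{\log2P}$. Summing over dyadic blocks gives
$$\sup_d\mathbb E\|W_\mu-W_{\mu_P}\|_\infty\to0\quad\text{as }P\to\infty.\tag{11}$$

It remains to show that $\mathrm{GS}(\mu_P)\to\mathrm{GS}(\mu)$. This sequence is bounded, nondecreasing and at most $\mathrm{GS}(\mu)$. Near-minimizers $\lambda_P$ satisfy $\lambda_P(r)\ge(1-r)\lambda_P(0)$ by concavity, so $\lambda_P(0)$ is bounded. By Helly's theorem a subsequence converges pointwise. By Fatou's lemma the limit is admissible and has value at most $\lim\mathrm{GS}(\mu_P)$. ∎

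**Proof of Lemma 5.** Let $q\le1/2$, and let $\lambda$ be admissible on $[q,1)$ with $\frac12\int_q^1(\nu''\lambda+1/\lambda)\le\mathcal E(0)+1$. Since $(1-r)\lambda(q)\le\lambda(r)\le\lambda(q)$, we obtain
$$c\le\lambda(q)\le C.\tag{12}$$

Take $\lambda$ optimal for $\mathcal E(0)$ up to $\epsilon$, and restrict it to $[s^2,1)$. We have $\nu'(s^2)\lambda(s^2)\le\int_0^{s^2}\nu''\lambda$. Hence, by (3) and by (12) with $q=0$,
$$\mathcal E(s)\le\mathcal E(0)+\epsilon-\frac12\int_0^{s^2}\frac1\lambda\le\mathcal E(0)+\epsilon-cs^2.$$
This proves the first claim. It also shows that $\mathrm{GS}(\nu_q^\circ)\le\mathcal E(0)$.

Now take $\lambda$ optimal for $\mathrm{GS}(\nu_q^\circ)$ up to $\epsilon$, and extend it by the constant $\lambda(q)$ on $[0,q]$. The extension is admissible, so
$$\mathcal E(0)\le\mathrm{GS}(\nu_q^\circ)+\epsilon+\tfrac12\big[\nu'(q)\lambda(q)+q/\lambda(q)\big].$$
The bracket is at most $Cq$, by (12) and $\nu'(0)=0$. ∎

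**Proof of Lemma 6.** By (11) we may take $\mu$ polynomial. In this proof write $W=W_\mu$. Fix $b>0$, and let $\Pi_W$ be the probability measure on $S$ with density proportional to $e^{bdW}$.

Let $W,W'$ be copies with correlation $\rho$. Draw $u\sim\Pi_W$ and $u'\sim\Pi_{W'}$, and put $R(\rho)=\mathbb E\langle u,u'\rangle^2$. Expanding $\int uu^\top d\Pi_W$ in Hermite polynomials of the coefficients of $W$ gives
$$R(\rho)=\sum_{j\ge0}r_j\rho^j,\qquad r_j\ge0,\qquad\sum_jr_j\le1.$$

Let $g$ be a bounded function of $n$ samples $u_l$ from $\Pi_W$ and $n$ samples $u'_l$ from $\Pi_{W'}$. Gaussian integration by parts gives
$$\frac d{d\rho}\mathbb Eg=b^2d\;\mathbb E\Big[g\sum_{l,l'\le n+1}c_lc_{l'}\,\mu(\langle u_l,u'_{l'}\rangle)\Big],$$
where $c_l=1$ for $l\le n$ and $c_{n+1}=-n$.

At $\rho=0$, each $\langle u_l,u'_{l'}\rangle$ has the law of one coordinate of a uniform point of $S$. Also $|\mu(r)|\le\mu(1)r^2$, because $\mu$ has no linear term. Iterating the formula and applying Hölder's inequality gives $|R^{(j)}(0)|\le C_{j,b}\,d^j\,d^{-j-1}$. Thus every $r_j$ tends to zero, and $R(\rho)\to0$ for each fixed $\rho<1$.

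Now let $W_l=\sqrt\rho\,W+\sqrt{1-\rho}\,W_l'$ with independent copies $W'_l$, and draw $w_l\sim\Pi_{W_l}$. Each $w_l$ is marginally uniform, and $\mathbb E\langle w_l,w_{l'}\rangle^2=R(\rho)$ for $l\ne l'$. So $(w_1,\dots,w_L)$ satisfies the constraints with probability $1-o(1)$. The exceptional event contributes $o(1)$, since $\max|W|$ is bounded in $L^2$.

Conditioning on $W_l$ gives $\mathbb EW(w_l)=\sqrt\rho\,\mathbb EW_l(w_l)$. Relative entropy is nonnegative, and a cap of radius $\delta$ has measure at least $(\delta/3)^d$. Therefore
$$\mathbb EW_l(w_l)\ge\frac1{bd}\mathbb E\log\int_Se^{bdW}\ge\mathbb E\max W-\mathbb E\omega_W(\delta)-\frac{\log(3/\delta)}b.$$
Let $d\to\infty$, then $b\to\infty$, $\delta\to0$ and $\rho\to1$. ∎

**Proof of Lemma 7.** By Lemma 3 it suffices to prove each statement with $W$ in place of $H$. Part (a) follows from the uniform convergence noted after (3).

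For the other parts, view $f$ as a symmetric trilinear form and let
$$\mathcal G=\{f(a,b,\cdot):\|a\|,\|b\|\le1\}\subset\mathbb R^d.$$
This set is symmetric and bounded. By condition 4, its Gaussian width is $o(\sqrt d)$. For $u,x$ in the unit ball, telescoping gives
$$|f(u)-f(x)|\le3\sup_{g\in\mathcal G}|\langle g,u-x\rangle|.\tag{13}$$
Fix $\epsilon>0$.

(b) By Sudakov's inequality, $\mathcal G$ has an $\epsilon$-net $\mathcal N$ of cardinality $e^{o(d)}$. Given $u\in S$, start from a fixed line $T$, and let $x$ denote the projection of $u$ on $T$. As long as some $g\in\mathcal N$ has $|\langle g,u-x\rangle|>\epsilon$, enlarge $T$ by adding $g$. Each step increases $\|x\|^2$ by at least $c\epsilon^2$, so there are at most $C/\epsilon^2$ steps.

At the end, (13) gives $f(u)\le\|f\|\,\|x\|^3+6\epsilon$. There are $e^{o(d)}$ possible subspaces $T$, all of bounded dimension. Taking an $\epsilon$-net of the unit sphere of each, we obtain a deterministic set $\mathcal L\subset S$ of cardinality $e^{o(d)}$ such that
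$$f(u)\le\|f\|\max_{e\in\mathcal L}\langle e,u\rangle^3+C\epsilon\qquad\text{for all }u\in S.$$

The variables $\max_u\{W(u)+\|f\|\langle e,u\rangle^3\}$, for $e\in\mathcal L$, have a common mean that tends to $\max_s\{\mathcal E(s)+\theta s^3\}$. They are subgaussian with variance proxy $\nu(1)/d$. A union bound over $\mathcal L$ proves (b).

(c) Put $q=s^2$. For $e\in S$, let $\mathcal A_e$ be the set of $w\in S\cap e^\perp$ with $\sup_{g\in\mathcal G}|\langle g,w\rangle|\le\epsilon$. By Markov's inequality its measure is $1-o(1)$, uniformly in $e$. With $u_l=se+\sqrt{1-q}\,w_l$, define
$$M(e)=\sup\Big\{\frac1L\sum_{l=1}^L\big[W(u_l)-W(se)\big]:\ w_l\in\mathcal A_e,\ |\langle w_l,w_{l'}\rangle|\le\frac1L\text{ for }l\ne l'\Big\}.$$

The process in brackets has mixture $\nu_q$. Removing its independent linear part can only decrease $\mathbb EM(e)$, by Jensen's inequality. Lemma 6 in dimension $d-1$ and Lemma 5 give
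$$\mathbb EM(e)\ge\mathcal E(0)-Cs^2-o(1)\qquad\text{uniformly in }e.$$

Each average in the supremum has variance at most $2\nu(1)/(Ld)$. Hence
$$\mathbb P\big(M(e)\le\mathbb EM(e)-\epsilon\big)\le\exp\big(-Ld\epsilon^2/(4\nu(1))\big).$$
Take a $1/2$-net of $S$ with at most $5^d$ points, and choose $L$ large. With probability tending to one, every point $e$ of the net satisfies
$$M(e)\ge\mathcal E(0)-Cs^2-2\epsilon,\qquad W(se)\ge-2\sqrt{\nu(q)}\ge-Cs^2.$$
The second bound holds because $W(se)$ has variance $\nu(q)/d\le\nu(1)s^4/d$ and $\log5<2$.

On this event, let $\|h\|=\eta$ and choose $e$ in the net with $\langle h,e\rangle\ge\eta/2$. For every tuple in the definition of $M(e)$ we have $\|\frac1L\sum_lw_l\|\le\sqrt{2/L}$, and (13) gives $f(u_l)\ge-\|f\|s^3-3\epsilon$. A maximum is at least an average, so
$$F_W(h)\ge M(e)+W(se)-\|f\|s^3-3\epsilon+\tfrac12\eta s-\eta\sqrt{2/L}.$$
Since $\epsilon$ can be arbitrarily small and $L$ arbitrarily large, this proves (c). ∎
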